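# THE LAW OF LARGE NUMBERS FOR SET-INDEXED SUMS UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

We characterize the classes of sets whose partial sum processes obey the weak, or the strong, law of large numbers for all pairwise independent fields with a given centered, integrable, nondegenerate marginal. For unions of parallel lines in the square, with Lebesgue smoothing, the strong law holds exactly when the closure of the set of directions is a Beurling–Carleson set. For $k$-wise independent fields we find the best possible conditions on the growth of covering numbers.

## 1. Introduction

Put $J_n=\{1,\dots,n\}^d$ and $I_{nj}=n^{-1}(j+(-1,0]^d)$ for $j\in J_n$. Let $\lambda_n$ be positive Borel measures on $[0,1]^d$ with

$$\lambda_n(I_{nj})\le n^{-d},\qquad j\in J_n. \tag{1}$$

The two main cases are Lebesgue measure $\lambda_n=\lambda$ and the *discrete scheme* $\lambda_n=n^{-d}\sum_{j\in J_n}\delta_{j/n}$. Throughout, $X$ is a real random variable with

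$$EX=0,\qquad 0<E|X|<\infty. \tag{2}$$

Given a class $\mathcal A$ of Borel subsets of $[0,1]^d$ and variables $X_j$, $j\in\mathbb N^d$, each distributed as $X$, set

$$\|S_n\|_{\mathcal A}=\sup_{A\in\mathcal A}\Big|\sum_{j\in J_n}X_j\lambda_n(A\cap I_{nj})\Big|.$$

The class enters only through the vectors $t_n(A)=(\lambda_n(A\cap I_{nj}))_{j\in J_n}$, which we extend by zero outside $J_n$. Write

$$T_n=\{t_n(A):A\in\mathcal A\},\qquad T_m^*=\bigcup_{2^{m-1}<n\le 2^m}T_n,$$

and let $N_{n,p}(\tau)$ be the covering number of $T_n$ at radius $\tau$ for the norm $n^{d(1-1/p)}\|\cdot\|_p$.

For independent $X_j$, Bass and Pyke [2] proved a strong law under a condition on the boundaries of the sets. Giné and Zinn [7] then found the exact condition. Assuming also that $n^d\lambda_n(I_{nj})$ is bounded away from zero, they showed that $\|S_n\|_{\mathcal A}\to0$ if and only if

$$\ln N_{n,p}(\tau)=o(n^d)\quad\text{for all }\tau>0. \tag{3}$$

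Their result is insensitive to three choices: the law of $X$, the mode of convergence (a.s. or in probability), and the exponent $p\in[1,\infty]$.

The classical strong law needs only pairwise independence (Etemadi [5]), so one may ask how far independence can be relaxed in [7]. For $k\ge2$, say that $\mathcal A$ obeys the *weak law of order $k$* if $\|S_n\|_{\mathcal A}\to0$ in probability for every $k$-wise independent field with marginal law that of $X$. Define the *strong law of order $k$* likewise, with a.s. convergence.

We show that these properties still do not depend on the law of $X$ (Theorem 1), but that the rest of the picture changes. For $k=2,3$, entropy is replaced by

$$H(\tau,T)=\inf\{\|U\|_{HS}^2:\ T\subset UB_2+\tau B_1\}. \tag{4}$$

Here $T$ is a bounded subset of $\mathbb R^J$ with $J$ finite, $U$ is a linear map from a Euclidean space into $\mathbb R^J$, $\|U\|_{HS}$ is its Hilbert–Schmidt norm, and $B_p$ is the unit ball of $\ell_p$. The weak law is equivalent to $H(\tau,T_n)\to0$ for all $\tau$, and the strong law to $\sum_mH(\tau,T_m^*)<\infty$ for all $\tau$ (Theorem 2). The main step is a lower bound: when no small ellipsoid exists, we construct a field that violates the law.

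Remark 3(iii) of [7] considers arbitrary Borel unions of vertical lines in the square. We let the common direction of the lines range over a set $D$. For $\lambda_n=\lambda$, the weak law of order 2 then holds if and only if $\overline D$ is null, and the strong law if and only if $\overline D$ is a Beurling–Carleson set. At order 4 both hold for every $D$ (Theorem 3).

For $k\ge4$ we do not obtain a geometric characterization. For every $k$, however, we find the optimal growth conditions on covering numbers. They are polynomial, rather than subexponential as in (3), and they differ for the weak and strong laws (Theorem 4). Finally, the $\ell_1$ ball in (4) cannot be replaced by the corresponding ball for any $p>1$ (Proposition 1).

The closest earlier work on the lower bound that we know is that of Narayanan [9] on the maximum of a pairwise independent random walk. He bounds it above by the trace of a quadratic form, and below by mixing laws so that their correlations cancel. Both ideas appear in Lemma 1. To treat arbitrary index sets we combine them with a separation argument in the manner of Pietsch [10] and the sine transform of Krivine [8]. The form of (4) recalls the theorem of Bednorz and Latała [3] for independent signs, where a set of small Gaussian width takes the place of the ellipsoid.

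We end with some notation. Let $\|y\|_T=\sup_{t\in T}|\langle y,t\rangle|$, a continuous function of $y$, and put

$$\pi_k(\tau,T)=\max P\{\|\xi\|_T>\tau\},$$

the maximum being over vectors $\xi$ of $k$-wise independent symmetric signs. By (1), every $t\in T_n$ satisfies $\|t\|_1\le1$ and $\|t\|_2^2\le\|t\|_\infty\le n^{-d}$.

Concatenating matrices shows that $H(\tau,\cdot)$ is subadditive over unions. In particular, if each point of $T$ is within $\ell_1$ distance $\tau$ of a vector of Euclidean norm at most $R$ in one of the subspaces $V_i$, then

$$H(\tau,T)\le R^2\sum_i\dim V_i. \tag{5}$$

Comparing support functions shows that the inclusion in (4) is equivalent to

$$\|y\|_T\le\tau\|y\|_\infty+\|U^*y\|_2\quad\text{for all }y. \tag{6}$$

## 2. Results and proofs

We begin by reducing both laws to finite-dimensional questions about signs.

**THEOREM 1.** *Assume (1) and (2), and let $k\ge2$.*

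(a) *The weak law of order $k$ holds if and only if $\pi_k(\tau,T_n)\to0$ for all $\tau>0$.*

(b) *The strong law of order $k$ holds if and only if $\sum_m\pi_k(\tau,T_m^*)<\infty$ for all $\tau>0$. If it fails, there are a constant $c>0$ and a $k$-wise independent field with marginal law that of $X$ such that $\limsup_n\|S_n\|_{\mathcal A}\ge c$ a.s.*

*In particular, neither property depends on the law of $X$.*

PROOF. *Sufficiency.* For $M>0$ write $X_j=2MY_j+Z_j$, where

$$2MY_j=X_j1_{\{|X_j|\le M\}}-EX1_{\{|X|\le M\}}.$$

Then $|Y_j|\le1$ and $EY_j=0$. By Etemadi's theorem, averages of pairwise independent, identically distributed, integrable variables converge a.s. to their mean. Enumerating $\mathbb N^d$ so that the $J_n$ are initial segments, we get

$$\limsup_n\|Z\|_{T_n}\le\lim_n n^{-d}\sum_{j\in J_n}|Z_j|\le 2E|X|1_{\{|X|>M\}}\quad\text{a.s.}$$

The right side tends to zero as $M\to\infty$, so it is enough to treat $Y$.

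Let $\xi_j=\operatorname{sign}(Y_j-V_j)$, where the $V_j$ are i.i.d. uniform on $[-1,1]$ and independent of $Y$. These are $k$-wise independent symmetric signs. Given $Y$, the variable $\langle\xi,t\rangle$ has mean $\langle Y,t\rangle$ and variance at most $\|t\|_2^2$. For $T=T_n$ or $T_m^*$ with large index, Chebyshev's inequality, applied conditionally, therefore gives

$$P\{\|Y\|_T>2\tau\}\le2\pi_k(\tau,T).$$

This proves sufficiency in (a) and, by the Borel–Cantelli lemma, in (b).

*Necessity for signs.* Suppose $\sum_m\pi_k(\tau,T_m^*)=\infty$. Choose $L$ with $2^{-(L-1)d}\le\tau/4$, and a residue class modulo $L$ along which the series diverges. For each $m\ge L$ in this class take a sign vector $\xi^{(m)}$ attaining $\pi_k(\tau,T_m^*)$, independently for different $m$. Put $\xi=\xi^{(m)}$ on $J_{2^m}\setminus J_{2^{m-L}}$, and fill the finitely many remaining sites with independent signs.

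The field $\xi$ is $k$-wise independent, and

$$|\langle\xi-\xi^{(m)},t\rangle|\le2\cdot2^{(m-L)d}\,2^{-(m-1)d}\le\tau/2,\qquad t\in T_m^*.$$

By the second Borel–Cantelli lemma, $\limsup_n\|\xi\|_{T_n}\ge\tau/2$ a.s.

If instead $\pi_k(\tau,T_{n_i})\ge c>0$ along a subsequence, thin it so that $(n_{i-1}/n_i)^d\le\tau/4$. The same construction on the sets $J_{n_i}\setminus J_{n_{i-1}}$ gives a field with $P\{\|\xi\|_{T_{n_i}}>\tau/2\}\ge c$.

*Necessity for $X$.* Let $\psi$ be the quantile function of $X$. By (2), $\kappa=2\int_{1/2}^1\psi$ is positive. With $W_j$ i.i.d. uniform on $(0,1)$ and independent of $\xi$, put

$$X_j=\psi\big((1+\xi_jW_j)/2\big).$$

This field is $k$-wise independent and has the required marginal. Given $\xi$, the variables $X_j-\kappa\xi_j$ are independent and centered, and each has one of two fixed integrable laws. Truncating them and using $\|t\|_1\le1$ and $\|t\|_2^2\le n^{-d}$, we obtain constants $\rho_n\to0$ with

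$$E\Big(\Big|\sum_j(X_j-\kappa\xi_j)t_j\Big|\ \Big|\ \xi\Big)\le\rho_n,\qquad t\in T_n.$$

In case (a) it follows that $P\{\|S_{n_i}\|_{\mathcal A}>\kappa\tau/4\}\ge c/2$ for large $i$.

In case (b), fix $\xi$ and choose $n_i\to\infty$ and $t^i\in T_{n_i}$ with $\liminf|\langle\xi,t^i\rangle|\ge\tau/2$ and $\sum\rho_{n_i}<\infty$. Then $\sum_j(X_j-\kappa\xi_j)t^i_j\to0$ a.s., so $\limsup\|S_n\|_{\mathcal A}\ge\kappa\tau/2$ a.s. $\square$

The next lemma shows that, up to constants in the threshold and in the probability, Chebyshev's inequality for the best quadratic form is all that pairwise independence provides.

**LEMMA 1.** *Let $T\subset\mathbb R^J$ be bounded and let $\tau>0$. Then*

$$\pi_2(2\tau,T)\le H(\tau,T)/\tau^2. \tag{7}$$

*If moreover $\|t\|_2\le\tau/8$ for all $t\in T$, then*

$$\pi_3(\tau/4,T)\ge\tfrac14\min\{1,H(\tau,T)/\tau^2\}. \tag{8}$$

PROOF. Pairwise independent symmetric signs satisfy $E\|U^*\xi\|_2^2=\|U\|_{HS}^2$, so (7) follows from (6).

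For (8) we may take $T$ closed. Let

$$F=\{y\in[-1,1]^J:\|y\|_T\ge\tau\}.$$

If $F$ is empty, (6) holds with $U=0$ and there is nothing to prove. Otherwise let $\nu$ range over probability measures on the compact set $F$, and $Q$ over positive semidefinite matrices of trace 1. By the minimax theorem,

$$a:=\min_\nu\Big\|\int yy^*\,d\nu\Big\|_{op}=\max_Q\min_{y\in F}\langle Qy,y\rangle.$$

We have $a>0$ because $0\notin F$. Fix optimal $\nu$ and $Q$.

If $\|y\|_T=\tau$, then either $\|y\|_\infty>1$ or $\langle Qy,y\rangle\ge a$. By homogeneity, (6) holds with $U=\tau a^{-1/2}Q^{1/2}$. Hence $H(\tau,T)\le\tau^2/a$.

Put $\alpha=\min\{1,1/a\}$ and let $Y$ have law $\alpha\nu+(1-\alpha)\delta_0$. The matrix $\Sigma=EYY^*$ has operator norm at most 1. Let $\eta$ be a vector of signs which, given $Y$, are independent with means $Y_j/2$. Then

$$E\eta_i\eta_j=\Sigma_{ij}/4,\qquad i\ne j.$$

Given $Y\in F$, choose $t\in T$ with $|\langle Y,t\rangle|\ge\tau$. The conditional mean of $\langle\eta,t\rangle$ has modulus at least $\tau/2$, and its conditional variance is at most $\tau^2/64$. Thus

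$$P\{\|\eta\|_T>\tau/4\}\ge3\alpha/4.$$

It remains to cancel the correlations of $\eta$. Let $\Gamma_{ij}=\sin(\pi\Sigma_{ij}/8)$. Entrywise powers of $\Sigma$ are principal submatrices of its tensor powers, so they have norm at most 1. The power series of the sine gives $\|\Gamma\|_{op}\le\sinh(\pi/8)<1$. Since $\Gamma_{ii}\ge0$, the matrix $I-\Gamma+\operatorname{diag}\Gamma$ is positive definite, and it has unit diagonal. Let $\zeta$ be the vector of signs of a centered Gaussian vector with this covariance. Then

$$E\zeta_i\zeta_j=\frac2\pi\arcsin(-\Gamma_{ij})=-\Sigma_{ij}/4,\qquad i\ne j.$$

Choose $\eta$ or $\zeta$ by an independent fair coin, and multiply the chosen vector by one further independent symmetric sign. In the resulting vector $\xi$, every product of one, two or three distinct coordinates has mean zero. Its coordinates are therefore 3-wise independent symmetric signs, and $P\{\|\xi\|_T>\tau/4\}\ge3\alpha/8$. $\square$

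**THEOREM 2.** *Assume (1) and (2), and let $k=2$ or $3$.*

(a) *The weak law of order $k$ holds if and only if $H(\tau,T_n)\to0$ for all $\tau>0$.*

(b) *The strong law of order $k$ holds if and only if $\sum_mH(\tau,T_m^*)<\infty$ for all $\tau>0$.*

PROOF. The Euclidean radii of $T_n$ and $T_m^*$ tend to zero, so (8) applies for large indices. Since $\pi_3\le\pi_2$, the result follows from Lemma 1 and Theorem 1. $\square$

REMARK 1. Let $\lambda_n=\lambda$ and let $\mathcal A$ be totally bounded in $L_1(\lambda)$. The functions $s^{-d}1_{sA}$, with $1/2\le s\le1$ and $A\in\mathcal A$, again form a totally bounded set. Hence the $\ell_1$ covering numbers of $T_m^*$ are bounded in $m$, and (5) gives $H(\tau,T_m^*)=O(2^{-md})$. So for Lebesgue measure, Corollary 3 of [7] needs only pairwise independence.

We turn to classes that are not totally bounded. For a nonempty subset $D$ of the unit circle, let $\mathcal C_D$ consist of the sets

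$$\{x\in[0,1]^2:\langle x,\theta\rangle\in B\},\qquad\theta\in D,\quad B\subset\mathbb R\text{ Borel}.$$

A closed subset of the circle is a *Beurling–Carleson set* if it has length zero and the lengths $\ell_i$ of its complementary arcs satisfy $\sum\ell_i\ln(1/\ell_i)<\infty$; see [4].

**THEOREM 3.** *Let $d=2$ and $\lambda_n=\lambda$, and assume (2).*

(a) *$\mathcal C_D$ obeys the weak law of order 2 (or 3) if and only if $\overline D$ has length zero.*

(b) *$\mathcal C_D$ obeys the strong law of order 2 (or 3) if and only if $\overline D$ is a Beurling–Carleson set.*

(c) *$\mathcal C_D$ obeys the strong law of order 4 for every $D$.*

PROOF. Let $w(\delta)$ be the length of the $\delta$-neighborhood of $D$ in the circle. For $0<\delta\le1$, a maximal $\delta$-separated subset of $D$ has cardinality comparable to $w(\delta)/\delta$. We claim that, for $0<\delta<1$,

$$H(12\delta,T_m^*)\le C_\delta\,w(2^{-m}),\qquad H(1/10,T_n)\ge c\,w(1/n). \tag{9}$$

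*The upper bound.* Let $K=2^m$ and $K/2<n\le K$, and let $A$ be given by $\theta$ and $B$. For $j\in J_n$,

$$t_n(A)_j=n^{-2}g(\langle j,\theta\rangle),\qquad g(s)=\int_{(-1,0]^2}1_{nB}(s+\langle u,\theta\rangle)\,du.$$

One coordinate of $\theta$ has modulus at least $2^{-1/2}$. Integrating in that coordinate first shows that $g$, which takes values in $[0,1]$, is $\sqrt2$-Lipschitz.

We make three approximations.

1. Replace $\theta$ by a nearest point $\theta'$ of a maximal $(\delta/K)$-separated subset of $D$.
2. Replace $g(s)$ by $g(\delta\lfloor s/\delta\rfloor)$.
3. Replace the support $J_n$ by $J_{n'}$, where $n'$ is a nearest point of a maximal $\delta K$-separated set of integers in $(K/2,K]$.

The $\ell_1$ errors are at most $2\delta$, $2\delta$ and $8\delta$, respectively. The resulting vector has Euclidean norm at most $4/K$. It belongs to the space $V(\theta',n')$ of vectors that vanish off $J_{n'}$ and depend on $j\in J_{n'}$ only through $\lfloor\langle j,\theta'\rangle/\delta\rfloor$. There are at most $C_\delta Kw(1/K)$ such spaces, each of dimension at most $C_\delta K$. Now (5) gives the first half of (9).

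*The lower bound.* Let $\Theta$ be a maximal $(1/n)$-separated subset of $D$, and put

$$\Omega=\{(l/n)\theta:\ \theta\in\Theta,\ l\in\mathbb N,\ n/2\le l\le n\}.$$

This is a $(1/2n)$-separated subset of the unit disc, and $\#\Omega\ge cn^2w(1/n)$. Take independent uniform $\omega\in\Omega$ and $\phi\in[0,2\pi]$, and define

$$Y_j=\cos(\langle\omega,j\rangle+\phi),\qquad A=\{x\in[0,1]^2:\cos(n\langle\omega,x\rangle+\phi)>0\}\in\mathcal C_D.$$

Averaging over $\phi$ and using $\cos s\ge1-s^2/2$, we find

$$E\|Y\|_{T_n}\ge E\langle Y,t_n(A)\rangle=\frac1\pi E\int_{(-1,0]^2}\cos\langle\omega,u\rangle\,du\ge\frac2{3\pi}>\frac15.$$

For $x\in\mathbb R^{J_n}$ let $f(\omega)=\sum_jx_je^{i\langle\omega,j\rangle}$. We use Gallagher's argument for the large sieve [6]. The squares $Q_\omega$ of side $h=1/(4n)$ centered at the points of $\Omega$ are disjoint and lie in $[-\pi,\pi]^2$. The one-dimensional Sobolev inequality in each variable gives

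$$|f(\omega)|^2\le C\sum_{\beta\in\{0,1\}^2}h^{2(\beta_1+\beta_2)-2}\int_{Q_\omega}|\partial^\beta f|^2.$$

Summing and applying Parseval's identity, we get $\sum_\Omega|f(\omega)|^2\le Cn^2\|x\|_2^2$. Therefore

$$E\langle Y,x\rangle^2=\frac1{2\,\#\Omega}\sum_{\omega\in\Omega}|f(\omega)|^2\le\frac{C\|x\|_2^2}{w(1/n)}.$$

Taking expectations in (6) yields

$$\frac15\le\frac1{10}+\Big(\frac{C\,H(1/10,T_n)}{w(1/n)}\Big)^{1/2},$$

which completes the proof of (9).

*Conclusion.* As $\delta\downarrow0$, $w(\delta)$ decreases to the length of $\overline D$. So (9) and Theorem 2 give (a). They also show that the strong law is equivalent to $\sum_mw(2^{-m})<\infty$, that is, to the finiteness of

$$\int_0^1w(\delta)\frac{d\delta}\delta=\int\ln^+\frac1{\operatorname{dist}(\theta,D)}\,d\theta.$$

Integrating separately over $\overline D$ and over each complementary arc gives (b).

For (c), let $\xi$ be 4-wise independent symmetric signs, and let $P_V$ be the orthogonal projection onto $V=V(\theta',n')$. Then $\|P_V\xi\|_2^2$ has mean $\dim V$ and variance at most $2\dim V$. For large $K$ it follows that $P\{\|P_V\xi\|_2>\delta K\}\le C_\delta K^{-3}$. There are at most $C_\delta K$ spaces $V$, and

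$$\|\xi\|_{T_m^*}\le12\delta+\frac4K\max_V\|P_V\xi\|_2.$$

Hence $\pi_4(16\delta,T_m^*)\le C_\delta4^{-m}$, and Theorem 1 applies. $\square$

REMARK 2. One convergent sequence of directions already separates the two laws. For $D=\{e^{i/\ln l}:l\ge2\}$ the gaps have order $1/(l\ln^2l)$, so $\overline D$ is countable but not Beurling–Carleson. Thus $\|S_n\|_{\mathcal C_D}\to0$ in probability for every pairwise independent field satisfying (2), while for some 3-wise independent signs it almost surely fails to tend to zero. For $D=\{e^{i/l}:l\ge1\}$ the strong law of order 2 holds.

Next we determine what becomes of the growth condition (3) for arbitrary $k$. In the discrete scheme let $\Delta_n=\#T_n$, the number of traces of $\mathcal A$ on $n^{-1}J_n$. It bounds every $N_{n,p}(\tau)$.

**THEOREM 4.** *Assume (1) and (2). Let $k\ge2$ and $r=\lfloor k/2\rfloor$.*

(a) *If $N_{n,1}(\tau)=o(n^{dr})$ for all $\tau>0$, the weak law of order $k$ holds. If $\sum_nN_{n,1}(\tau)n^{-dr}<\infty$ for all $\tau>0$, the strong law of order $k$ holds.*

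(b) *In the discrete scheme, for every nondecreasing sequence of positive integers $M_n$ there is a class with $\Delta_n\le M_n$ for all $n$ which obeys the weak law of order $k$ only if $M_n=o(n^{dr})$, and the strong law of order $k$ only if $\sum_nM_nn^{-dr}<\infty$.*

PROOF. (a) For $k$-wise independent signs and $t\in T_n$, the moment $E\langle\xi,t\rangle^{2r}$ is the same as for independent signs. It is therefore at most $C_rn^{-dr}$. A union bound over a net gives

$$\pi_k(2\tau,T_n)\le C_r\tau^{-2r}N_{n,1}(\tau)n^{-dr}.$$

Since $\pi_k$ is subadditive over unions, Theorem 1 gives both assertions.

(b) We use the small sample spaces of Alon, Babai and Itai [1]. For $K=2^m$, $m\ge1$, identify $J_K$ with the field $\mathbb F$ of $K^d$ elements. Consider the list of $2K^{dr}$ sign vectors

$$x\mapsto(-1)^{b+\operatorname{Tr}(a_1x+a_2x^3+\dots+a_rx^{2r-1})},\qquad b\in\mathbb F_2,\quad a_1,\dots,a_r\in\mathbb F.$$

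A uniformly chosen entry has $(2r+1)$-wise independent symmetric coordinates. Indeed, the product over a set $S$ has nonzero mean only if $\#S$ is even and $\sum_{x\in S}x^l=0$ for all odd $l<2r$. Squaring extends this to $1\le l\le2r$, and the Vandermonde determinant then excludes $0<\#S\le2r$.

Let $P_n$ be the set of points $j/n$, $j\in J_n$, with $\gcd(j_1,\dots,j_d,n)=1$. These sets are disjoint, and $n^{-1}J_n=\bigcup_{l\mid n}P_l$. Call $n\ge2$ *good* if $\varphi(n)\ge n/5$, where $\varphi$ is Euler's function. For good $n$ we have $\#P_n\ge n^d/5$. Since $\varphi(n)/n$ has mean value $6/\pi^2>3/5$, at least $K/4$ integers in $(K/2,K]$ are good when $K$ is large.

Order lexicographically the pairs $(n,i)$ with $n\in(K/2,K]$ good and $1\le i\le M_n$. Assign vectors $\sigma^{n,i}$ to them by running cyclically through the list. The class will be

$$A_i=\bigcup_nB_{n,\min(i,M_n)},\qquad i\ge1,$$

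where $B_{n,i}\subset P_n$, and $B_{n,i}$ is empty unless $n$ is good. Because $M_n$ is nondecreasing, the trace of $A_i$ on $n^{-1}J_n$ depends only on $\min(i,M_n)$. Hence $\Delta_n\le M_n$.

We choose the $B_{n,i}$ by induction on $n$. At a good $n$, the trace of $A_i$ on $n^{-1}J_n\setminus P_n$ is already fixed. The two candidates

$$\{j/n\in P_n:\sigma^{n,i}_j=1\},\qquad\{j/n\in P_n:\sigma^{n,i}_j=-1\}$$

give values of $\langle\sigma^{n,i},t_n(A_i)\rangle$ that differ by $n^{-d}\#P_n\ge1/5$. Take one for which the modulus is at least $1/10$. Then, for large $K$ and good $n\in(K/2,K]$,

$$\pi_k(1/11,T_n)\ge\min\Big\{1,\frac{M_{K/2}}{2K^{dr}}\Big\},\qquad\pi_k(1/11,T_m^*)\ge\min\Big\{1,\frac{KM_{K/2}}{8K^{dr}}\Big\}.$$

By Theorem 1, the weak law forces $M_{2^m}=o(2^{mdr})$, and the strong law forces $\sum_m2^{m(1-dr)}M_{2^m}<\infty$. By monotonicity these imply the stated conditions. $\square$

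REMARK 3. Taking $M_n=n^{dr-1}$ gives, for every $d$ and every $k\ge2$, a class that obeys the weak but not the strong law of order $k$. When $d=1$ and $k\le3$, this class consists of a single set. Taking $M_n=n^{dr}$ gives a class that satisfies (3) and obeys the weak law of order $2r+2$, but not that of order $2r+1$.

Our last example concerns the exponent $p$. Define $H_p(\tau,T_n)$ as in (4), with $B_1$ replaced by the unit ball of $n^{d(1-1/p)}\|\cdot\|_p$. Then $H_p\ge H_1=H$. By analogy with (3), one might expect Theorem 2(a) to hold for every $H_p$.

**PROPOSITION 1.** *In the discrete scheme with $d=1$, there is a class that obeys the weak law of order 2 although, for each $p\in(1,\infty]$, we have $\limsup_nH_p(\tau,T_n)>0$ for some $\tau>0$.*

PROOF. Fix an odd $r\ge3$, and let $f(z)=\operatorname{sign}(z_1+\dots+z_r)$ on $\{-1,1\}^r$. Its Walsh coefficients of degree one share a value $\beta\in(0,r^{-1/2}]$. The function $h(z)=\beta\prod_i(1+z_i)$ has $L_1$ norm $\beta$. Hence

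$$(1+f)/2=v+h/2,$$

where $v$ has no terms of degree one and $|v|\le2^r$.

Let $G=\mathbb F_2^s$, with characters $\chi_u$, $u\in G$. Put $\gamma=2^{-r}$, and let $\Lambda$ be the set of $u\in G$ with at most $s(1/2-\gamma/4)$ nonzero coordinates. Call $(u_1,\dots,u_r)$ *admissible* if the $u_i$ are linearly independent and every sum of two or more of them lies in $\Lambda$.

Choose a random tuple whose $s$ columns $b\in\mathbb F_2^r$ are independent, each with density

$$1+\gamma\sum_{\#S\ge2}(-1)^{\sum_{i\in S}b_i}$$

with respect to the uniform law. Each $u_i$ is then uniform on $G$. A sum of two or more of the $u_i$ has independent coordinates equal to 1 with probability $(1-\gamma)/2$. As $s\to\infty$, the tuple is therefore admissible with probability tending to 1, while $2^{-s}\#\Lambda\to0$. Fix $s=s_r$, strictly increasing in $r$, so that this probability is at least $7/8$ and $4^r2^{-s}\#\Lambda\le1/r$.

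Let $n_r=2^{s+1}$, and identify $G$ with the odd multiples of $1/n_r$ in $[0,1]$. Let $\mathcal A_r$ consist of the sets

$$A_{u,\varepsilon}=\Big\{x\in G:\sum_i\varepsilon_i\chi_{u_i}(x)>0\Big\},\qquad u\text{ admissible},\quad\varepsilon\in\{-1,1\}^r,$$

and put $\mathcal A=\bigcup_r\mathcal A_r$.

For admissible $u$, the map $z(x)=(\varepsilon_i\chi_{u_i}(x))_i$ carries the uniform law on $G$ to the uniform law on $\{-1,1\}^r$. On $G$ we have

$$t_{n_r}(A_{u,\varepsilon})=n_r^{-1}\,v\circ z+(2n_r)^{-1}\,h\circ z.$$

The second term has $\ell_1$ norm at most $r^{-1/2}$. The first lies in the span of the characters indexed by $\Lambda$, and its squared Euclidean norm is at most $4^r2^{-s}$. By (5),

$$H\big(r^{-1/2},t_{n_r}(\mathcal A_r)\big)\le1/r.$$

For general $n$, the set $t_n(\mathcal A_r)$ is $\{0\}$ unless $n_r$ divides $n$. In that case it is a relabeled copy of $(n_r/n)\,t_{n_r}(\mathcal A_r)$. It therefore lies in $\tau B_1$ unless $\tau n<n_r\le n$. The number of such $r$ is bounded in terms of $\tau$, and they tend to infinity with $n$. By subadditivity $H(\tau,T_n)\to0$, and Theorem 2 gives the weak law.

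Now fix $p>1$, with conjugate exponent $q<\infty$. Take $u$ random as above and $\varepsilon$ uniform and independent of $u$. Put

$$Y=1_{\{u\text{ admissible}\}}\,r^{-1/2}\sum_i\varepsilon_i\chi_{u_i}$$

on $G$, and $Y=0$ at the other sites. Averaging first over $\varepsilon$, and then using the uniformity of each $u_i$, gives $E\langle Y,x\rangle^2\le\|x\|_2^2$. Khintchine's inequality gives $n_r^{-1/q}\|Y\|_q\le\sqrt q$. For admissible $u$ it also gives

$$\langle Y,t_{n_r}(A_{u,\varepsilon})\rangle=\frac{E|z_1+\dots+z_r|}{4\sqrt r}\ge\frac1{4\sqrt3}>\frac17.$$

Using Hölder's inequality for the error term, as in (6), we conclude that

$$\frac18\le E\|Y\|_{T_{n_r}}\le\tau\sqrt q+H_p(\tau,T_{n_r})^{1/2}.$$

With $\tau=1/(16\sqrt q)$, this gives $H_p(\tau,T_{n_r})\ge1/256$ for every odd $r\ge3$. $\square$

## REFERENCES

[1] ALON, N., BABAI, L. and ITAI, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7** 567–583.

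[2] BASS, R. F. and PYKE, R. (1984). A strong law of large numbers for partial-sum processes indexed by sets. *Ann. Probab.* **12** 268–271.

[3] BEDNORZ, W. and LATAŁA, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180** 1167–1203.

[4] CARLESON, L. (1952). Sets of uniqueness for functions regular in the unit circle. *Acta Math.* **87** 325–345.

[5] ETEMADI, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. verw. Gebiete* **55** 119–122.

[6] GALLAGHER, P. X. (1967). The large sieve. *Mathematika* **14** 14–20.

[7] GINÉ, E. and ZINN, J. (1987). The law of large numbers for partial sum processes indexed by sets. *Ann. Probab.* **15** 154–163.

[8] KRIVINE, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31** 16–30.

[9] NARAYANAN, S. (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

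[10] PIETSCH, A. (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* **28** 333–353.
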